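# An Osgood Threshold for Error-State Spatio-Temporal Compression in Distributed Primal-Dual Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study which spatio-temporal (ST) compressors can be used in the error-state primal-dual flow of Ren, Wang, Yuan, Su and Shi. That flow has been stated to converge, with suitable constant gains, under every ST compressor. We construct a time-invariant ST compressor on $\mathbb R^{10}$ for which this fails. On every connected undirected graph with at least two nodes and for every choice of constant gains, some trajectory stays away from the optimizer, although all local costs equal $\frac12\|x\|^2$. Next, we determine the regularity that repairs the statement for strongly convex problems: a scale-invariant modulus of continuity $\omega$ suffices if and only if $\int_0^1ds/\omega(s)=\infty$. Finally, we give matching worst-case bounds on the best rate that constant gains can achieve. For compressors with Lipschitz constant $L_c$ and contraction time $T$, both large, this rate is $\exp(-\Theta(L_cT))$ when the graph and a sufficiently large overshoot bound are fixed.

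**Keywords:** communication compression; distributed optimization; lower bounds; exponential convergence; Osgood condition

## 1 Introduction

In distributed optimization, the agents of a network minimize the sum of their private costs by exchanging messages with their neighbors. When the decision variable is large, these messages have to be compressed. A common design lets each agent maintain a public estimate of its state and transmit the compressed estimation error [4, 5]. The compressor is usually required to satisfy a pointwise error bound, either globally [4, 5] or locally [6].

Ren, Wang, Yuan, Su and Shi [1] replaced such bounds by a dynamical condition. They call a map $\mathcal C(y,t)$ of linear growth an ST compressor if $\dot y=-\mathcal C(y,t)$ is exponentially stable. This class contains the contractive compressors and the scalarized compressors of [7]. Theorem 2 of [1] states that a primal-dual flow with compressed error states converges under every ST compressor. The extended version [2] states the same for observer-based consensus and primal-dual flows (Theorems 2 and 4 there), and requires Lipschitz continuity only for direct compression. The definition also appears in [3].

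The proof in [1] uses the converse Lyapunov theorem [8, Theorem 4.14]. That theorem assumes a bounded Jacobian, which an ST compressor need not have. Stability alone is known not to imply robustness. Sontag and Krichman [9] destabilized an asymptotically stable system by an integrable input, and Teel and Hespanha [10] destabilized an exponentially stable one by an arbitrarily small decaying exponential. These are the closest earlier results that we know. They do not decide the present question, because the input is chosen by an adversary. In a compressed flow the input is generated by the network, and the gains may be chosen after the compressor is known.

In this paper, we construct compressors that detect the response of the network to their own messages, and withhold some coordinates for as long as they detect it. Together with a matching convergence theorem, this gives three results for constant gains and strongly convex problems.

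1. One time-invariant compressor defeats all gains on all connected graphs, from suitable initial states. Thus [1, Theorem 2] and [2, Theorems 2 and 4] do not hold as stated.
2. Among classes defined by a scale-invariant modulus of continuity, convergence can be guaranteed exactly when the modulus satisfies Osgood's condition [11].
3. Even for Lipschitz compressors, the best rate is in the worst case exponentially small in the contraction time $T$. For linear compressors, a rate of order $1/T$ is available.

The convergence theorem combines two standard tools, the Osgood–Bihari estimate [11, 12] and a small-gain argument. The main new ingredient is the construction that shows it to be sharp.

Section 2 describes the flow and the compressor classes. Section 3 states the results, Section 4 gives the construction, and Section 5 concludes. The proofs are in the Appendices.

**Notation.** The Euclidean norm is $\|\cdot\|$. The imaginary unit is $\mathrm i$, and $\mathbb C^5$ is identified with $\mathbb R^{10}$. Solutions of differential equations are absolutely continuous, and differential inequalities hold almost everywhere.

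## 2 Problem Formulation

### 2.1 Distributed Optimization

Agents $1,\dots,n$, with $n\ge2$, hold costs $f_i:\mathbb R^d\to\mathbb R$. They communicate over a connected, undirected, weighted graph with Laplacian $L_G=[L_{ij}]$ and eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$.

**Assumption 1.** Each $\nabla f_i$ is $L_f$-Lipschitz, and $\sum_if_i$ is $\mu$-strongly convex with $\mu>0$. Its minimizer is denoted by $s^*$. $\square$

### 2.2 Primal-Dual Flow with Error-State Compression

For constant gains $\alpha,\beta,\eta>0$ and a fixed $\theta\in\{0,1\}$, consider

$$
\begin{aligned}
\dot x_i&=-\alpha\sum_jL_{ij}x_{j,c}-\beta v_i-\eta\nabla f_i(x_i),&
\dot v_i&=\beta\sum_jL_{ij}x_{j,c},\\
\dot\sigma_i&=q_i=\mathcal C(x_i-\sigma_i,t),&
x_{i,c}&=\sigma_i+\theta q_i .
\end{aligned}\tag{1}
$$

For $\theta=1$ this is the flow DPDF-DSETC of [1], after its integrator is eliminated through $\sigma_i-z_i=\sum_jL_{ij}\sigma_j$. For $\theta=0$ it is the observer-based flow (13) of [2].

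An initial state is *admissible* if all $\sigma_i(0)=0$ and $\sum_iv_i(0)=0$. The gains *achieve the rate* $\gamma>0$ if every solution from an admissible state satisfies $\|x_i(t)-s^*\|=O(e^{-\gamma t})$ for all $i$.

### 2.3 Communication Compressors

**Definition 1** ([1]). A map $\mathcal C:\mathbb R^d\times\mathbb R_+\to\mathbb R^d$ is an *ST compressor* if $\|\mathcal C(y,t)\|\le L_c\|y\|$ for some $L_c$, and the induced system $\dot y=-\mathcal C(y,t)$ is uniformly globally exponentially stable. $\square$

We take $\mathcal C$ to be measurable in $t$. The stability requirement holds exactly when, for some overshoot $M\ge1$ and contraction time $T\ge1$, all solutions of the induced system satisfy

$$
\|y(t)\|\le M\|y(s)\|\quad(t\ge s),\qquad \|y(s+T)\|\le\tfrac14\|y(s)\|.\tag{2}
$$

A *modulus* is a continuous, concave, nondecreasing function $\omega:\mathbb R_+\to[0,1]$ with $\omega(0)=0$ and $\omega(1)=1$. Concavity implies that $\omega(s)\ge s$ on $[0,1]$ and that $r\,\omega(s/r)$ is nondecreasing in $r$.

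**Definition 2.** For $L_c,M,T\ge1$, the class $\mathcal K_\omega(L_c,M,T)$ consists of the compressors that satisfy (2), $\mathcal C(0,t)=0$, and

$$
\|\mathcal C(y,t)-\mathcal C(y',t)\|\le L_c\,r\,\omega\!\left(\frac{\|y-y'\|}{r}\right),\qquad r=\|y\|+\|y'\|>0.\tag{3}
$$

Taking $y'=0$ shows that these are ST compressors. Condition (3) is unchanged by a rescaling of the state, and for $\omega(s)=s$ it is Lipschitz continuity. Our bounds are expressed through

$$
\delta_\omega(S)=\inf\Big\{\delta\in(0,1]:\int_\delta^1\frac{ds}{\omega(s)}\le S\Big\}.
$$

The modulus is *Osgood* if $\int_0^1ds/\omega(s)=\infty$, that is, if $\delta_\omega(S)>0$ for all $S$. The inequalities $\omega(s)\ge s$ and $\omega(\delta s)\ge\delta\,\omega(s)$, valid for $s,\delta\in[0,1]$, give

$$
\delta_\omega(S)\le e^{-S},\qquad\delta_\omega(S+S')\le\delta_\omega(S)\,\delta_\omega(S').\tag{4}
$$

## 3 Main Results

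### 3.1 A Lower Bound for All Gains

**Theorem 1.** There are absolute constants $L_0,M_0,T_0\ge1$ and $c_0>0$ with the following property. For every modulus $\omega$, every $L_c\ge L_0$ and every $T\ge T_0$, there is a time-invariant compressor $\mathcal C\in\mathcal K_\omega(L_c,M_0,T)$ on $\mathbb R^{10}$, locally Lipschitz away from the origin, such that the following statements hold for Flow (1) with $f_i(x)=\frac12\|x\|^2$, on every graph as in Section 2.1 and for both values of $\theta$.

i) If the gains satisfy
$$
\frac{\lambda_2(\alpha+\beta^2)}{1+\eta}>3\sqrt n\;\delta_\omega(c_0L_cT),\tag{5}
$$
then there are admissible initial states, arbitrarily close to zero, whose solution is unique and satisfies $\inf_{t\ge0}\|x_i(t)-s^*\|>0$ for every $i$.

ii) If any gains achieve the rate $\gamma$, then $\min\{\gamma,1\}^2\le9\sqrt n\;\delta_\omega(c_0L_cT)$.

Moreover, given any nondecreasing $\varpi:\mathbb R_+\to\mathbb R_+$ with $\varpi(s)/s\to\infty$ as $s\to0$, the compressor can be chosen so that
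$$
\|\mathcal C(y)-\mathcal C(y')\|\le\|y-y'\|+\varpi(\|y-y'\|).\tag{6}
$$

If $\omega$ is not Osgood, for instance $\omega(s)=\sqrt s$, then the right side of (5) vanishes for large $T$. The resulting compressor defeats every choice of gains.

**Remark 1.** In [2], a compressor is called *strong* if it is globally Lipschitz and $\dot y=-k\,\mathcal C(y,t)$ is exponentially stable for all $k>0$. Our compressors have the second property because they are time-invariant. For $\omega(s)=s$ they are therefore strong, and Theorem 1 limits the rate within that class. By (6), the compressor that defeats all gains can be arbitrarily close to Lipschitz, for example with an ordinary modulus of continuity of order $s\ln\ln(1/s)$ near zero. $\square$

**Remark 2.** Statement i) has three simple variants.

- The same primal trajectory arises from $v_i(0)=0$ if $f_i$ is replaced by $\frac12\|x+\frac\beta\eta v_i^0\|^2$, where $v_i^0$ is the original dual initial state. The optimizer is still zero.
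- The proof also applies with $\beta=\eta=\theta=0$ and no dual variable. This is the consensus flow of [2, Theorem 2].
- Appending a scalarized compressor on $d-10$ further coordinates preserves the failing trajectories. It gives an ST compressor that sends at most eleven scalars, however large $d$ is. $\square$

### 3.2 Convergence under an Osgood Modulus

**Theorem 2.** Let Assumption 1 hold and let $\mathcal C\in\mathcal K_\omega(L_c,M,T)$, in any dimension. Suppose that
$$
\delta:=\delta_\omega\big((L_c+1)T+\ln(36M)\big)>0 .
$$
There are $c,\varkappa,\eta_0>0$, depending only on the graph, $L_f$ and $\mu$, such that the gains
$$
\alpha=\beta=h:=\frac{c\,\delta}{L_cM},\qquad\eta=\eta_0h
$$
achieve the rate $\varkappa h$ in Flow (1). $\square$

Theorems 1 and 2 together determine how far the convergence statement of [1] extends along this scale of regularity.

**Corollary 1.** Fix a graph and $\theta$. For a modulus $\omega$, the following statements are equivalent.

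a) $\omega$ is Osgood.

b) For every ST compressor satisfying (3) with some $L_c$, and all costs satisfying Assumption 1, some gains achieve a positive rate.

c) For every time-invariant ST compressor on $\mathbb R^{10}$ satisfying (3) with some $L_c$, and $f_i=\frac12\|x\|^2$, some gains give $x_i(t)\to s^*$ from all admissible initial states. $\square$

To compare the rates, fix a graph, $\theta$ and $M\ge M_0$, and take $d=10$ and $f_i=\frac12\|x\|^2$. Let $\gamma^*(\mathcal C)$ be the supremum of the rates achieved by constant gains, or zero if there are none. Let $\Gamma_\omega(L_c,T)$ be the infimum of $\gamma^*(\mathcal C)$ over $\mathcal K_\omega(L_c,M,T)$.

**Corollary 2.** There are $c_1,c_2,T_2>0$, depending only on the graph and $M$, such that for every $\omega$, every $L_c\ge L_0$ and every $T\ge T_2$,
$$
\delta_\omega(c_2L_cT)\le\Gamma_\omega(L_c,T)\le\delta_\omega(c_1L_cT).
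$$

| Regularity | $\omega(s)$ on $[0,1]$ | $\Gamma_\omega(L_c,T)$ for large $T$ |
|---|---|---|
| Lipschitz | $s$ | $\exp(-\Theta(L_cT))$ |
| Log-Lipschitz | $s(1+\ln(1/s))$ | $\exp(-e^{\Theta(L_cT)})$ |
| Hölder | $s^p$, $0<p<1$ | $0$ |

*Table 1: The worst-case rate of Flow (1) with optimally chosen constant gains.*

The loss requires both a nonlinear compressor and a filter input that keeps moving, as the next observation shows.

**Proposition 1.** Let Assumption 1 hold, and let $\mathcal C$ satisfy (2) and $\|\mathcal C(y,t)\|\le L_c\|y\|$ with $L_c\ge1$. The conclusion of Theorem 2 holds with $\delta=1/(4MT)$ in each of the following cases.

a) $\mathcal C$ is linear in $y$.

b) Flow (1) is modified by using $q_i=\mathcal C(x_i(jT)-\sigma_i,t)$ for $t\in[jT,(j+1)T)$, $j=0,1,\dots$ $\square$

**Remark 3.** Theorem 1 does not affect the scalarized and contractive compressors of [1]. The former are linear, and the latter have the explicit quadratic Lyapunov function given in the proof of [1, Proposition 1]. $\square$

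## 4 Construction of the Compressor

The compressor equals the identity outside a sequence of compact sets that shrink to the origin. Inside these sets it withholds three complex coordinates, transmits a slow sinusoid in the fourth, and runs a clock in the fifth. In a network, the sinusoid returns as a small oscillation of the agent's state. We call this oscillation the *echo*. The induced system has no echo.

During each turn of the clock, its radius is first attracted to the echo variable and then repelled from it. Without an echo, the attraction dominates and the compressor reverts to the identity. With an echo, the repulsion magnifies it to order one and the withholding continues.

**Coordinates.** Let $z\in\mathbb C\setminus\{0\}$ and $\mathsf p=(\xi,w,u,\vartheta,a)$, where $\xi,w,u\in\mathbb C$, $\vartheta\in\mathbb R/2\pi\mathbb Z$ and $a>-1$. Put

$$
\Psi(z,\mathsf p)=\Big(z,\ \ z\xi,\ \ zw,\ \ z\big(u-\xi\operatorname{Im}(\bar we^{\mathrm i\vartheta})\big),\ \ |z|\big((1+a)e^{\mathrm i\vartheta}-2w\big)\Big).\tag{7}
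$$

Solving successively for $z,\xi,w,(a,\vartheta),u$ shows that $\Psi$ is a diffeomorphism onto an open cone in $\mathbb C^5$. Multiplying $y=\Psi(z,\mathsf p)$ by a positive number scales $z$ and leaves $\mathsf p$ unchanged. The echo variable is $u$.

**Cutoffs.** Let $Z$ be the compact set of all $\mathsf p$ with
$$
|\xi|\le1,\quad|w|\le1,\quad|u|\le\tfrac18,\quad0\le a\le2,\quad\text{and}\quad a\ge\tfrac78\ \text{ if }|\vartheta|<\tfrac\pi6 .
$$
Fix three smooth functions, independent of all parameters:

- $\chi(\mathsf p)\in[0,1]$ equals $1$ on $Z$, has compact support in $\{|u|<\frac14,\ -\frac12<a<\frac52\}$, and vanishes on $\{\vartheta=0,\ a\le\frac12\}$.
- $\rho(s)\in[0,1]$ is supported in $[\frac12,2]$, and $\rho(1)=1$.
- $b(\vartheta)\ge0$ is supported in the arc $[\frac\pi6,\frac{5\pi}6]$, and $\int_0^{2\pi}b=1$.

Let $M_0$ be the maximum of $\|\Psi(1,\mathsf p)\|$ on the support of $\chi$. On that support,
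$$
|z|\le\|\Psi(z,\mathsf p)\|\le M_0|z|.\tag{8}
$$

**Parameters.** Let $\Lambda\ge1$ and $\tau\ge4$. For $k\ge1$, put $\epsilon_k=\delta_\omega(\Lambda\tau)$ if this number is positive, and $\epsilon_k=2^{-k-4}$ otherwise. In both cases
$$
0<\epsilon_k\le\tfrac1{16},\qquad\int_{\epsilon_k}^1\frac{ds}{\omega(s)}\le\Lambda\tau.\tag{9}
$$
Define
$$
\Phi_k(s)=\operatorname{sgn}(s)\min\{\omega(|s|),\ |s|\,\omega(\epsilon_k)/\epsilon_k\}.
$$
This function is nondecreasing and Lipschitz. It equals $\omega$ on $[\epsilon_k,\infty)$ and is at least $s$ on $[0,1]$. By concavity on $\mathbb R_+$, it satisfies $|\Phi_k(s)-\Phi_k(s')|\le2\omega(|s-s'|)$. The radial speed of the clock is
$$
A_k(u,\vartheta,a)=\Lambda\Big[-2b(\vartheta)\,\Phi_k(a-\operatorname{Re}u)+b(\vartheta-\pi)\min\{\Phi_k(a-\operatorname{Re}u),\,2-a\}\Big].\tag{10}
$$
Let $F_k=\tau^{-1}\partial_\vartheta\Psi+A_k\,\partial_a\Psi$. Explicitly,
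$$
F_k(y)=\Big(0,\ 0,\ 0,\ -\tau^{-1}z\xi\operatorname{Re}(\bar we^{\mathrm i\vartheta}),\ \ |z|\big(A_k+\mathrm i\tau^{-1}(1+a)\big)e^{\mathrm i\vartheta}\Big).\tag{11}
$$

**The compressor.** Choose radii $r_k>0$ with $r_{k+1}\le r_k/(20M_0)$. Call $\{r_k/2\le|z|\le2r_k\}$ the $k$-th *shell*. Put $g_k(y)=\rho(|z|/r_k)\,\chi(\mathsf p)$, and define
$$
\mathcal C(y)=y-\sum_{k\ge1}P_k(y),\qquad P_k(y)=g_k(y)\big(y+F_k(y)\big),\tag{12}
$$
where $g_k$ and $P_k$ are zero outside the image of $\Psi$. The shells are disjoint, so at most one term of the sum is nonzero at any point.

## 5 Conclusions

Exponential stability of the induced system does not guarantee that a compressor can be used in the error-state primal-dual flow. For strongly convex problems and constant gains, Osgood's condition is the exact requirement on a scale-invariant modulus of continuity. The same integral determines the worst-case rate, up to constant factors in $L_cT$.

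The lower bound concerns Flow (1), and Proposition 1 shows that a modified flow avoids it. The failing initial states are specially chosen. We do not know whether one compressor can defeat all gains on an open set of initial states.

## Appendix

### A. Proof of Theorem 1

**Step 1: regularity.** We have $P_k(y)=r_k\hat P_k(y/r_k)$, where $\hat P_k$ is defined as $P_k$ with $r_k$ replaced by $1$. All the $\hat P_k$ are supported in one compact subset of the image of $\Psi$, on which $\Psi^{-1}$ is Lipschitz.

By (10), the functions $A_k/\Lambda$ are uniformly bounded there, and their modulus of continuity is at most an absolute multiple of $\omega$. The other factors in $\hat P_k$ are uniformly bounded and Lipschitz, since $\tau^{-1}\le1$. As $\min\{s,1\}\le\omega(s)$, there is an absolute constant $K_0$ with
$$
\|P_k(y)-P_k(y')\|\le K_0\Lambda\,r_k\,\omega(\|y-y'\|/r_k)\quad\text{for all }y,y'.\tag{13}
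$$

Let $r=\|y\|+\|y'\|$. At most two indices $k$ have $P_k(y)\ne0$ or $P_k(y')\ne0$, and each of them satisfies $r_k\le2r$. For these indices, the right side of (13) is at most $2K_0\Lambda\,r\,\omega(\|y-y'\|/r)$. Hence (3) holds with constant $L_0\Lambda$, where $L_0=1+4K_0$.

Each $\hat P_k$ is also Lipschitz, with a constant $K_k$ independent of the radii. Thus $\mathcal C$ is locally Lipschitz away from the origin.

To obtain (6), choose $s_k>0$ such that $K_ks\le2^{-k}\varpi(s)$ for $s\le s_k$. Then take $r_k$ so small that $K_0\Lambda r_k\le2^{-k}\varpi(s_k)$. With $s=\|y-y'\|$, we get
$$
\|P_k(y)-P_k(y')\|\le\min\{K_ks,\ K_0\Lambda r_k\}\le2^{-k}\varpi(s).
$$
Summing over $k$ gives (6).

We now fix the constants:
$$
T_1=4\pi+\ln(4M_0),\qquad T_0=4T_1,\qquad c_0=\frac1{L_0T_1},\qquad\Lambda=\frac{L_c}{L_0},\qquad\tau=\frac T{T_1}.
$$
Then $\Lambda\ge1$, $\tau\ge4$ and $\Lambda\tau=c_0L_cT$.

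**Step 2: the induced system satisfies (2).** By the linear growth bound, no solution reaches or leaves the origin. Solutions are therefore unique. If $y(0)$ lies outside the image of $\Psi$, or if $\chi(\mathsf p(0))=0$, then $y(t)=e^{-t}y(0)$ and (2) holds.

Suppose that $\chi(\mathsf p(0))>0$, and put $g=\sum_kg_k$. In the coordinates (7), the variables $\xi,w,u$ are constant and
$$
\dot z=-(1-g)z,\qquad\dot\vartheta=g/\tau,\qquad\dot a=\sum_kg_kA_k .\tag{14}
$$
The zeros of $\chi$ are equilibria of the equations for $(\vartheta,a)$. By uniqueness, $\chi(\mathsf p(t))>0$ for all $t$.

We claim that $\int g\,dt\le4\pi\tau$ over the time spent in any one shell. This time is an interval, because $|z|$ is nonincreasing. If the claim fails in shell $k$, then $\vartheta$ makes a complete turn from $0$ to $2\pi$ within that shell. Along the turn, $D=a-\operatorname{Re}u$ starts below $3$ and satisfies
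$$
\dot D\le\Lambda\tau\big(b(\vartheta-\pi)-2b(\vartheta)\big)\dot\vartheta\;\Phi_k(D).
$$
The coefficient of $\Phi_k(D)$ integrates to $-\Lambda\tau\le-4$.

Let $\varphi_t$ be the flow of $\dot s=\Phi_k(s)$. Recall that $\Phi_k=1$ on $[1,3]$ and $\Phi_k(s)\ge s$ on $[0,1]$. By comparison, the turn ends with
$$
D\le\varphi_{-4}(3)=\varphi_{-2}(1)\le e^{-2}<\tfrac14 .
$$
Then $\vartheta=0$ and $a<\frac12$, so $\chi=0$. This contradiction proves the claim.

Suppose now that $|z(T)|>|z(0)|/(4M_0)$. Consecutive shells are separated by a factor of at least $5M_0$, so at most one shell is met on $[0,T]$. Therefore
$$
\ln\frac{|z(0)|}{|z(T)|}=T-\int_0^Tg\,dt\ge T-4\pi\tau\ge\ln(4M_0),
$$
which is a contradiction. By (8), it follows that $\|y(T)\|\le\frac14\|y(0)\|$ and $\|y(t)\|\le M_0\|y(0)\|$. Since the system is time-invariant, $\mathcal C\in\mathcal K_\omega(L_c,M_0,T)$.

**Step 3: proof of i).** Let $\zeta_j=e^{2\pi\mathrm ij/n}$ for $j=1,\dots,n$. These numbers have modulus one and sum zero. Hence there is $\ell\in\mathbb C^n$ with
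$$
L_G\ell=\zeta,\qquad\sum_j\ell_j=0,\qquad|\ell_j|\le\sqrt n/\lambda_2 .
$$
Put $\nu=1/\tau\le1$ and
$$
H(s)=\frac{(\alpha s+\beta^2)(1+\theta s)}{s(s+\eta)},\qquad\text{so that}\qquad|H(\mathrm i\nu)|\ge\frac{\alpha+\beta^2}{\sqrt2\,(1+\eta)} .
$$
By (5), for all sufficiently large $k$ the number $m=2\epsilon_k/|H(\mathrm i\nu)|$ satisfies $m|\ell_j|\le1$ for every $j$. Fix such a $k$, and define
$$
w=e^{\mathrm i\vartheta_0}=-\frac{H(\mathrm i\nu)}{|H(\mathrm i\nu)|},\qquad\vartheta(t)=\vartheta_0+\nu t,\qquad u(t)=2\epsilon_k\sin\vartheta(t),\qquad\xi_j=\frac{m\ell_j}{\zeta_j}.
$$
Let $a(t)$ solve $\dot a=A_k(u(t),\vartheta(t),a)$ with $a(0)=1$.

*The point $\mathsf p_j(t)=(\xi_j,w,u(t),\vartheta(t),a(t))$ stays in $Z$.* The constraints on $\xi_j,w,u$ hold by construction. We check those on $a$.

- On the arc $[\frac\pi6,\frac{5\pi}6]$, the variable $a$ moves toward $u\in[0,\frac18]$.
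- On the arc $[\frac{7\pi}6,\frac{11\pi}6]$ we have $u\le-\epsilon_k$. There $a$ is nondecreasing and cannot pass $2$.
- Elsewhere $a$ is constant.

Thus $0\le a\le2$ at all times. On the second arc, as long as $a+\epsilon_k\le1$,
$$
\frac d{dt}(a+\epsilon_k)\ge\Lambda\,b(\vartheta-\pi)\,\omega(a+\epsilon_k).
$$
Over a complete passage through this arc, the coefficient integrates to $\Lambda\tau$. By (9), each complete passage ends with $a\ge1-\epsilon_k\ge\frac78$.

Now consider a time with $|\vartheta|<\frac\pi6$. Either $a$ has been constant since the end of a complete passage, or it has been nondecreasing since $t=0$. In both cases $a\ge\frac78$, as required.

*An explicit solution.* Put
$$
V(t)=\beta m\operatorname{Im}\Big(\frac{1+\mathrm i\theta\nu}{\mathrm i\nu}e^{\mathrm i\nu t}\Big)
$$
and
$$
\begin{aligned}
x_j&=r_k\big(\zeta_j,\ m\ell_j,\ w\zeta_j,\ \zeta_ju(t),\ 0\big),\\
v_j&=r_k\big(-\tfrac\eta\beta\zeta_j,\ -\tfrac\eta\beta m\ell_j,\ -\tfrac\eta\beta w\zeta_j,\ \zeta_jV(t),\ 0\big),\\
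\sigma_j&=r_k\big(0,\ 0,\ 0,\ m\ell_j\sin\nu t,\ 2w-(1+a(t))e^{\mathrm i\vartheta(t)}\big).
\end{aligned}\tag{15}
$$
We have $\sigma_j(0)=0$ and $\sum_jv_j(0)=0$, so the initial state is admissible.

Comparison with (7) gives $x_j-\sigma_j=\Psi(r_k\zeta_j,\mathsf p_j)$. Since $|r_k\zeta_j|=r_k$ and $\mathsf p_j\in Z$, we have $g_k=1$ at this point. By (11) and (12),
$$
\mathcal C(x_j-\sigma_j)=-F_k(x_j-\sigma_j)=\dot\sigma_j .
$$
This verifies the filter equation.

The first three blocks of $x_{j,c}=\sigma_j+\theta\dot\sigma_j$ vanish, and its fifth block does not depend on $j$. Hence
$$
\sum_lL_{jl}x_{l,c}=r_k\big(0,0,0,\zeta_jU(t),0\big),\qquad U(t)=m\operatorname{Im}\big((1+\mathrm i\theta\nu)e^{\mathrm i\nu t}\big).
$$
The primal and dual equations in blocks 1, 2, 3 and 5 therefore reduce to $\beta v_j+\eta x_j=0$, which holds in those blocks. In block 4 they reduce to
$$
\dot V=\beta U,\qquad\dot u+\eta u=-\alpha U-\beta V .
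$$
The first equation follows from the definition of $V$. The second follows from $u=-m\operatorname{Im}\big(H(\mathrm i\nu)e^{\mathrm i\nu t}\big)$.

Thus (15) solves Flow (1). It is the only solution from its initial state, because $x_j-\sigma_j$ never vanishes and $\mathcal C$ is locally Lipschitz away from zero. We have $s^*=0$ and $\|x_j(t)\|\ge r_k$ for all $j$ and $t$. Finally, the initial state tends to zero as $k\to\infty$.

**Step 4: proof of ii).** Suppose that some gains achieve the rate $\gamma$. By i), they violate (5).

On the subspace where the first block vanishes, $\mathcal C$ is the identity. Let $\mathbf e=(0,0,0,0,1)$. The initial state $x_j(0)=\mathbf e$, $v_j(0)=0$ gives $x_j(t)=e^{-\eta t}\mathbf e$. Hence $\gamma\le\eta$.

Next, let $\psi$ be a real eigenvector of $L_G$ for $\lambda_2$. Start from $x_j(0)=\psi_j\mathbf e$ and $v_j(0)=-\frac\eta\beta\psi_j\mathbf e$, which is admissible. There is a solution with $x_j=\psi_jX\mathbf e$ and $\sigma_j=\psi_jS\mathbf e$. Its Laplace transforms satisfy
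$$
\hat S=\frac{\hat X}{s+1},\qquad\hat X-\frac1s=-\lambda_2H(s)\hat S .
$$
Consequently,
$$
\hat X(s)=\frac{(s+1)(s+\eta)}{Q(s)},\qquad Q(s)=s(s+1)(s+\eta)+\lambda_2(\alpha s+\beta^2)(1+\theta s).
$$
Since $X=O(e^{-\gamma t})$, each root of $Q$ equals $-1$, equals $-\eta$, or has real part at most $-\gamma$. All three roots $s_1,s_2,s_3$ therefore have modulus at least $\min\{\gamma,1\}$.

The ratio of the quadratic coefficient of $Q$ to its constant coefficient is $\sum_{j<l}1/(s_js_l)$. This gives
$$
\frac{1+\eta}{\lambda_2\beta^2}\le\frac{3}{\min\{\gamma,1\}^2}.
$$
Combining this inequality with the negation of (5) proves ii). $\square$

### B. Proof of Theorem 2 and Proposition 1

**Lemma 1.** Let $\mathcal C$ and $\delta$ be as in Theorem 2, and let $R>0$. Suppose that $\dot y=-\mathcal C(y,t)+\Delta(t)$ on $[s,s']\subseteq[s,s+T]$, with $\|y(s)\|\le R$ and $\|\Delta\|\le\delta R$. Then $\|y\|\le2MR$ on $[s,s']$. If $s'=s+T$, then also $\|y(s')\|\le R/2$.

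*Proof.* Let $\hat y$ be a solution of the induced system with $\hat y(s)=y(s)$. By (2), it suffices to show that $\|y-\hat y\|<R/4$ on $[s,s']$.

Until this bound first fails, $\|y\|+\|\hat y\|\le3MR$. Put $\phi=\delta+\|y-\hat y\|/(3MR)$. On that initial interval $\phi\le1$, and (3) gives
$$
\dot\phi\le L_c\,\omega(\phi)+\delta\le(L_c+1)\,\omega(\phi).
$$
If the bound fails, $\phi$ travels from $\delta$ to beyond $1/(12M)$ within time $T$. The definition of $\delta$ and the inequality $\omega(r)\ge r$ then yield
$$
(L_c+1)T\ge\int_\delta^{1/(12M)}\frac{dr}{\omega(r)}\ge(L_c+1)T+\ln(36M)-\ln(12M),
$$
which is impossible. $\square$

*Proof of Theorem 2.* Take $\alpha=\beta=h$ and $\eta=\eta_0h$. Put $E=\max_i\|x_i-\sigma_i\|$, so that $\|x_{i,c}-x_i\|\le2L_cE$. The constants below depend only on the graph, $L_f$ and $\mu$.

Let $\bar x$ be the average of the $x_i$, and let $v_i^*=-\eta_0\nabla f_i(s^*)$. The vectors $(x_i-\bar x)_i$ and $(v_i-v_i^*)_i$ both have sum zero. In an eigenbasis of $L_G$, the pair obeys a linear system with blocks
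$$
h\begin{pmatrix}-\lambda_j&-1\\ \lambda_j&0\end{pmatrix}\otimes I_d,\qquad j\ge2,
$$
driven by the terms $h\eta_0(\nabla f_i(x_i)-\nabla f_i(s^*))$ and $h(x_{i,c}-x_i)$. These blocks are Hurwitz.

Let $V_1$ be the norm of the pair obtained from the Lyapunov equations of the blocks at $h=1$, and let $V_2=\|\bar x-s^*\|$. Strong convexity and Lipschitz continuity of the gradients give constants $\varkappa_1,K_1>0$, independent of $\eta_0$, with
$$
\begin{aligned}
\dot V_1&\le h\big(-\varkappa_1V_1+K_1\eta_0(V_1+V_2)+K_1L_cE\big),\\
\dot V_2&\le h\eta_0\big(-\tfrac\mu nV_2+K_1V_1\big).
\end{aligned}
$$
Put $V=V_1+(2K_1n/\mu)V_2$, and fix $\eta_0$ so that $K_1\eta_0(1+2K_1n/\mu)\le\varkappa_1/2$. Then, for some $\varkappa,K>0$,
$$
\dot V\le h(-2\varkappa V+KL_cE),\qquad\|\dot x_i\|\le hK(V+L_cE).\tag{16}
$$

Choose $R_0>\max\{V(0),E(0)\}$ and put $R(t)=R_0e^{-\varkappa ht}$. Suppose that there is a first time $t^*$ with $E(t^*)\ge8MR(t^*)$. On $[0,t^*]$, integration of (16) gives
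$$
V(t)\le(1+8KL_cM/\varkappa)R(t),\qquad\|\dot x_i(t)\|\le K'L_cMh\,R(t),\tag{17}
$$
with a constant $K'$ that we may take at least $2\varkappa$.

Set $c=1/K'$, so that $h=\delta/(K'L_cM)$. Then $\|\dot x_i\|\le\delta R(t)$ on $[0,t^*]$. Since $\delta T\le1$, we also have $R(t+T)\ge R(t)/2$.

Each error $y=x_i-\sigma_i$ satisfies $\dot y=-\mathcal C(y,t)+\dot x_i$. Apply Lemma 1 successively on the intervals $[jT,(j+1)T]\cap[0,t^*]$, with $R=R(jT)$. By induction, $E(jT)\le R(jT)$, and on the $j$-th interval
$$
E(t)\le2MR(jT)\le4MR(t).
$$
This contradicts the choice of $t^*$. Hence (17) holds for all $t$, and $\|x_i(t)-s^*\|=O(e^{-\varkappa ht})$. $\square$

*Proof of Proposition 1.* Only Lemma 1 has to be replaced. In case a), variation of constants gives $\|y-\hat y\|\le MT\delta R=R/4$, so its conclusion still holds.

In case b), define on $[jT,(j+1)T)$
$$
E=\max_i\big(\|x_i(jT)-\sigma_i\|+\|x_i-x_i(jT)\|\big).
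$$
This function is right-continuous and has no upward jumps, and (16) remains valid. The difference $x_i(jT)-\sigma_i$ solves the induced system exactly. Thus $E(jT)\le R$ and $\|\dot x_i\|\le\delta R$ imply $E\le2MR$ on the interval and $E((j+1)T)\le R/2$. The rest of the argument is unchanged. $\square$

### C. Proof of the Corollaries

*Corollary 1.* Every ST compressor satisfying (3) belongs to some class $\mathcal K_\omega(L_c,M,T)$. So a) implies b) by Theorem 2, and b) clearly implies c). If a) fails, then $\delta_\omega(c_0L_0T)=0$ for large $T$. Condition (5) then holds for all gains, and Theorem 1.i) contradicts c). $\square$

*Corollary 2.* By (4), $\delta_\omega(S+S')\le e^{-S'}\delta_\omega(S)$. Hence the factor $\varkappa c/(L_cM)$ in Theorem 2 can be absorbed by increasing the argument of $\delta_\omega$ by $O(1+\ln(L_cM))$. This gives the lower bound.

For the upper bound, put $S=c_0L_cT$ and take $T_2\ge T_0$ so large that $e^{S/2}\ge9\sqrt n$. For the compressor of Theorem 1, statement ii) and (4) give
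$$
\min\{\gamma,1\}^2\le9\sqrt n\,e^{-S/2}\,\delta_\omega(S/4)^2\le\delta_\omega(S/4)^2<1 .
$$
Thus $\gamma\le\delta_\omega(c_0L_cT/4)$. $\square$
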